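# Cheap Rewards Make Inverse Reinforcement Learning Robust to Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse reinforcement learning (IRL) infers a reward function from behaviour, using a model of how the one produces the other. When this model is wrong, the learnt reward can absorb the error, and the result is a perfect fit with the wrong preferences. We prove that absorbing the error is computationally expensive. Our demonstrator plans with an unknown discount factor, unknown beliefs and an unknown symmetric regulariser. It turns values into behaviour by an unknown rule, which may be biased, state-dependent or even anti-rational. The environment can be any one whose paths take long enough to merge, which includes every history-based environment. Suppose an explanation fits this demonstrator to within $\delta$ across a bounded range of tasks, and makes at most $q$ queries to the task at each state. Then its reward ranks policies as the true reward does, up to an error of $\mathrm{poly}(T)(\delta+q|\mathcal A|^{-T})$, where $T$ is the horizon. It also recovers the discount factor. An exponential threshold for $q$ is unavoidable. For optimal demonstrators in stochastic history-based environments, we show that every reward transformation with bounded query cost and linear growth that preserves optimal policies also preserves the ordering of all policies.

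## 1 Introduction

We first describe the problem, then place it in the literature and summarise our results.

### 1.1 Background and Context

An IRL algorithm explains behaviour with a reward function and a *behavioural model*, which says how rewards lead to actions. Any such model of a person will be wrong in some respects. Whether IRL can reveal human preferences therefore depends on how these errors affect the learnt reward.

Skalse and Abate (2024) reach a pessimistic conclusion. If the true model is $g$, and the assumed model $f$ can reproduce all of its outputs, then $g=f\circ t$ for some reward transformation $t$. The learner may then return $t(R)$ in place of the true reward $R$, and the data will give no warning. They show that the standard models are not robust to arbitrarily small errors in the discount factor, the transition function or the observed policy. Armstrong and Mindermann (2018) argue that learning the model together with the reward does not help, even with a simplicity prior.

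These analyses do not require the reward to be easier to compute than the behaviour. Yet the simplicity of rewards was part of the original case for IRL (Ng and Russell, 2000). Recognising a good outcome is often much easier than finding one. It is thus natural to ask which transformations $t$ can be evaluated *cheaply*.

We show that, for a large nonparametric class of models, every cheap $t$ is harmless. A learner that uses cheap rewards will either recover the demonstrator's preferences or visibly fail to fit its behaviour.

### 1.2 Related Work

Our starting point is Skalse and Abate (2024). Like them, we study the limit of infinite data, require a fit that is uniform over rewards, and measure error by worst-case regret. Their Appendix A.6 suggests restricting attention to rewards of low complexity, but leaves open whether this yields robustness. Hong et al. (2023) bound the reward error in terms of the error in the behavioural model, assuming strong log-concavity. By contrast, we do not assume that the model is close to the truth.

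Armstrong and Mindermann (2018) also consider complexity measures that include running time, applied to the planner and the reward together. They ask which normative assumptions would avoid their negative result. We supply one such set of assumptions: the planner must be a symmetric Bellman recursion, its work is free, and everything else is charged for. Shah et al. (2019) study the joint learning problem empirically. Priors that penalise computation go back to Schmidhuber (2002), and Orseau et al. (2018) use one to distinguish agents from devices. Swamy et al. (2025) use the gap between verifying and generating solutions to explain the statistical value of reward models. To our knowledge, this gap has not previously been shown to identify the reward.

Other work obtains identifiability from several environments, given a known form of behavioural model (Amin and Singh, 2016; Cao et al., 2021; Rolland et al., 2022; Villin et al., 2026). In econometrics, the discount factor or noise distribution is identified through *exclusion restrictions*, such as a known variable that changes future payoffs but not current ones (Magnac and Thesmar, 2002; Aguirregabiria, 2010; Abbring and Daljord, 2020; see Rawat and Rust, 2026, for a survey). This is the closest idea to our proof. However, we exclude no variable. A candidate reward may read any part of the task, adaptively and exponentially many times.

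Our proofs use three further known ideas. These are hiding a reward in a tree, as in the planning lower bound of Kearns et al. (2002); writing values in terms of future choices (Hotz and Miller, 1993); and the stability of Cauchy's equation (Hyers, 1941; Skof, 1983).

### 1.3 Contributions and Structure of This Article

Section 3 defines explanations of behaviour and their cost. Section 4 contains our main result: any cheap explanation that fits the demonstrator has approximately the right policy ordering, discount factor and long-run beliefs. We derive a guarantee for a learner that does not know the behavioural model, and show that the exponential threshold on cost cannot be removed. Section 5 treats the case where only optimal actions are observed. All proofs are in Appendix A.

## 2 Technical Background

An *environment* has a finite or countable set of states $\mathcal S$ and a set $\mathcal A$ of $m\ge2$ actions, where $m$ is finite. We call a pair $(s,a)$ an *entry*. Each entry has a finite, non-empty set $N(s,a)$ of possible successors, and a *transition function* $\tau$ gives a distribution $\tau(\cdot\mid s,a)$ on this set. A *reward* is a bounded real function on entries.

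We write $\|\cdot\|$ for the supremum norm, $\mathcal R_M=\{R:\|R\|\le M\}$, and $\mathrm{sp}(x)=\max x-\min x$. The vector $\mathbf 1_a\in\mathbb R^{\mathcal A}$ is the indicator of $a$, and $\mathbf 1$ is the all-ones vector.

A *backup* is a function $B:\mathbb R^{\mathcal A}\to\mathbb R$ that is convex, non-decreasing in each coordinate and invariant under permutations of the coordinates, with $B(0)=0$ and $B(x+r\mathbf 1)=B(x)+r$. It follows that
$$\min(x-x')\le B(x)-B(x')\le\max(x-x').\tag{1}$$
A backup has *slack* at most $\kappa$ if $B(x)\ge\max x-\kappa$ for all $x$.

The maximum is a backup with slack $0$. The soft maximum $\alpha\log(\frac1m\sum_ae^{x_a/\alpha})$ is a backup with slack $\alpha\log m$. Every bounded symmetric convex regulariser gives a backup with finite slack after normalisation (Geist et al., 2019), and so do i.i.d. integrable utility shocks.

Given $R$, $\tau$, a discount $\gamma\in[0,1)$ and a backup $B_s$ for each state, the equations
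$$Q(s,a)=R(s,a)+\gamma\sum_u\tau(u\mid s,a)V(u),\qquad V(s)=B_s(Q(s,\cdot))$$
have a unique bounded solution, by (1) and contraction. It satisfies $\|Q\|\le\|R\|/(1-\gamma)$. The *advantage* is $A(s,a)=Q(s,a)-V(s)$.

We write $J(\pi\mid s)$ for the ordinary, unregularised expected discounted return of a policy $\pi$ from $s$. We write $J(\pi\mid s,a)$ when the first action is fixed to be $a$.

## 3 New Definitions and Formalisms

### 3.1 Explanations and Their Cost

Fix $M\ge1$ and a pseudometric space $(\mathcal Y,D)$ of possible behaviours at a state. Our running example is the set of positive action distributions, with the log-odds distance $D(p,p')=\mathrm{sp}(\log p-\log p')$.

**Definition 1.** An *explanation* consists of a map $t:\mathcal R_M\to\mathcal R_M$, a transition function $\tau$, a discount $\gamma$, backups $B_s$, and a *readout* $\sigma_s^R:\mathbb R^{\mathcal A}\to\mathcal Y$ for each $s$ and each $R\in\mathcal R_M$. Its behaviour at $s$ on the task $R$ is $\sigma_s^R(Q(s,\cdot))$, where $Q$ is computed from the reward $t(R)$. It has *distortion* at most $\Lambda\ge1$ if every readout satisfies
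$$\Lambda^{-1}\mathrm{sp}(x-x')\le D(\sigma_s^R(x),\sigma_s^R(x'))\le\Lambda\,\mathrm{sp}(x-x')$$
whenever $\|x\|,\|x'\|\le M/(1-\gamma)$. A *demonstrator* is an explanation in which $t$ is the identity.

Here $\tau$ represents beliefs, and need not match the actual dynamics. The Boltzmann-rational and maximal causal entropy (MCE) models are demonstrators with softmax readouts.

The class is much wider than this, because a readout only has to preserve information about value differences. For example, it may be $\mathrm{softmax}(\beta_sx+b_s)$, where the bias $b_s$ and the inverse temperature $\beta_s$ depend on the state and the task. This covers habits and naive present bias. If $\beta_s<0$, then the demonstrator favours the actions that it knows to be worst. More generally, any fixed diffeomorphism from value differences to log-odds has finite distortion.

**Definition 2.** An explanation has *cost* at most $q$ if, for each state $s$, some deterministic procedure outputs $t(R)(s,\cdot)$ and $\sigma_s^R$ after reading at most $q$ entries of $R$.

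The entries may lie anywhere and may be chosen adaptively. Computation between queries is unlimited. In particular, every program that runs in time $q$ has cost at most $q$. We define the cost of a transformation $t$ on its own in the same way.

**Definition 3.** An explanation *$\delta$-fits* a demonstrator if their behaviours are within distance $\delta$ at every state, for every $R\in\mathcal R_M$.

This corresponds to the notion of a $\delta$-perturbation in Skalse and Abate (2024). The discrepancy may be adversarial.

### 3.2 Branching Environments

A bound on cost only has force when planning is expensive. A *path* is a sequence $(s_0,a_0,\dots,a_{j-1},s_j)$ with each $s_{i+1}\in N(s_i,a_i)$.

**Definition 4.** For $L\in\mathbb N\cup\{\infty\}$, a state is *$L$-branching* if distinct paths from it of length at most $L$ end in distinct states.

A successor of an $L$-branching state is $(L-1)$-branching. If states are histories, as in text generation or a partially observed process, then every state is $\infty$-branching. In any finite MDP, every state becomes $L$-branching once states record the last $L$ transitions and the time modulo $L+1$.

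Large sparse MDPs also typically branch. If each entry receives $k$ independent uniform successors, then a birthday bound shows that a given state is $L$-branching with probability at least $1-2(mk)^{2L}/|\mathcal S|$.

### 3.3 Why Cost Should Matter

The following identity illustrates our main idea in a simple case. It is not needed later.

**Proposition 5.** *Suppose that an action $a^\circ$ always leaves the state unchanged. Let $R_1$ and $R_2$ have the same Boltzmann-rational policy, or the same MCE policy, under the same $\tau$ and temperature but distinct discounts $\gamma_1,\gamma_2\in(0,1)$. Put $\omega_i=(1-\gamma_i)/\gamma_i$ and*
$$K_i(s,a)=\omega_i\big(R_i(s,a)-R_i(s,a^\circ)\big)+\sum_u\tau(u\mid s,a)R_i(u,a^\circ)-R_i(s,a^\circ).$$
*Then $Q_1(s,a)-Q_1(s,a^\circ)=(K_1(s,a)-K_2(s,a))/(\omega_1-\omega_2)$.*

Thus, a reward that compensates for a wrong discount can be combined with the true reward to compute the policy by a one-step lookahead. If planning is hard, then the two rewards cannot both be easy to evaluate.

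## 4 Misspecification Robustness

From now on, subscript $1$ refers to the demonstrator and the reward $R$, and subscript $2$ refers to the explanation and the reward $t(R)$. Each $J_i$ is computed with $\tau_i$ and $\gamma_i$. We put
$$\gamma=\max(\gamma_1,\gamma_2),\qquad T=\frac1{1-\gamma},\qquad T_1=\frac1{1-\gamma_1}.$$

### 4.1 Cheap Explanations Are Correct

**Theorem 6.** *Let an explanation $\delta$-fit a demonstrator, where both have cost at most $q$ and distortion at most $\Lambda$. Suppose that $\gamma_1\ge1/2$ and that the demonstrator's backups have slack at most $\kappa$. Let $n\ge1$ be an integer with $M\ge13(\kappa+1)\gamma_1^{-n}$, let $L\ge n+T$ be an integer or $\infty$, and put*
$$\epsilon=\Lambda T\delta+MT^2q\,m^{-n}+\Lambda^2MTL\gamma^L,$$
*where the last term is $0$ if $L=\infty$. There is a constant $C$, depending only on $m$, such that the following hold whenever $C\Lambda^2\epsilon\le1$.*

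1. *For every $R\in\mathcal R_1$, every $2L$-branching state $s$ and every action $a$, there are $c\in[\frac12\Lambda^{-2},2\Lambda^2]$ and $c'\in\mathbb R$ such that, for all policies $\pi$,*
$$\big|J_2(\pi\mid s,a)-c\,J_1(\pi\mid s,a)-c'\big|\le C\Lambda^2MT^2\epsilon.$$

2. *If every state is $2L$-branching, then $|\gamma_1-\gamma_2|\le C\Lambda^2\epsilon$. Moreover, along trajectories generated by $\tau_2$ and any policy,*
$$\limsup_{H\to\infty}\frac1H\sum_{j<H}\mathbb E\,\big\|\tau_1(\cdot\mid s_j,a_j)-\tau_2(\cdot\mid s_j,a_j)\big\|_1\le C\Lambda^5\sqrt\epsilon.$$

Part 1 bounds worst-case regret. If the explanation weakly prefers $\pi'$ to $\pi$, then
$$J_1(\pi\mid s,a)-J_1(\pi'\mid s,a)\le4C\Lambda^4MT^2\epsilon.$$
Up to normalisation, this is the quantity that the STARC metrics of Skalse and Abate (2024) are designed to bound.

To see the size of the bound, take $L=\infty$, $n=\lfloor T_1\rfloor$ and $M=52(\kappa+1)$, which is allowed because $\gamma_1^{-T_1}\le4$. For fixed $m$, $\Lambda$ and $\kappa$, the regret is
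$$O\big(T^3\delta+T^4q\,m^{-T_1}\big).$$
It is linear in the misfit and independent of the number of states. When $\delta$ is small, an explanation that is substantially wrong must have a cost that is exponential in the horizon. In a finite MDP, the third term of $\epsilon$ is negligible once $L$ is a large multiple of $T\log(\Lambda MT)$.

The proof hides prizes behind random sequences of $n$ actions. A cheap procedure almost never sees them, but the demonstrator's planning finds them, so they move its values while leaving its biases fixed. Raising the values of all actions equally does not change behaviour, and this forces the explanation's values to respond linearly. Looking back from one step earlier then shows that the two backups agree up to a scaling and a shift. A symmetric convex backup has a recognisable centre, where all actions are tied, so the shift must vanish. This last step separates reward from bias.

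### 4.2 Learning Without a Known Behavioural Model

A real learner sees features of the world, and does not know which of them are rewarding. Let $\mathcal X$ be any set of features, and let $r:\mathcal X\to[-M,M]$ be an unknown surjection. A *world* $\xi$ assigns a feature to each entry, and its true reward is $r\circ\xi$. We extend Definitions 1–3 by letting rewards and readouts depend on $\xi$, with each query returning one feature. The demonstrator's biases may then depend on features that are irrelevant to its reward.

**Corollary 7.** *Suppose that the observed behaviour, in every world and state, is within $\delta/2$ of that of a demonstrator with reward $r\circ\xi$, cost at most $q$ and distortion at most $\Lambda$. Let the learner return any explanation with the same bounds on cost and distortion that is within $\delta/2$ of the observations. Under the remaining hypotheses of Theorem 6, its conclusions hold in every world with $\|r\circ\xi\|\le1$.*

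The learner needs no knowledge of $r$, $\tau_1$, the backups or the readouts, and needs only an upper bound on $\gamma_1$. It does not need to know $q$ either, since it can return a cheapest explanation that fits. By planning with what it has learnt, it can act nearly optimally even when the demonstrator usually acts badly.

### 4.3 The Role of Each Assumption

Once cost is exponentially large, preferences can again be reversed.

**Proposition 8.** *Let each entry have at most $k$ successors, let the demonstrator be Boltzmann-rational with temperature $1$, and let $D$ be the log-odds distance. For any $\delta\in(0,1)$, $\tau_2$ and $\gamma_2$, there is an explanation with these parameters that $\delta$-fits the demonstrator, has distortion at most $4T_1$, and has cost at most*
$$2(mk)^{\lceil T_1\log(2MT_1/\delta)\rceil},$$
*such that $t(R)=-R/(4T_1)$ for the reward $R$ that pays $1$ for one fixed action and $0$ otherwise.*

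For example, let $\gamma_2=\gamma_1$ and $M=T$, and let $\delta$ be a sufficiently small inverse power of $T$. For fixed $m$ and $k$, Theorem 6 and Proposition 8 show that the cheapest explanation which reverses preferences in this way in a history-based environment has cost $\exp(\Theta(T\log T))$.

The conditions on backups carry the normative content of our result. Without symmetry, a bonus $b_s$ could be added to the reward and cancelled by shifting the backup and the readout. Without convexity, $-R$ would fit exactly, using the backup $-B(-x)$ and the readout $\sigma(-x)$. Finally, the first action in Theorem 6 is fixed because reward and bias cannot be separated at a state with no predecessor.

## 5 Partial Identifiability From Optimal Policies

An optimal policy discards all information about the size of value differences, so it has no finite distortion. Among unrestricted rewards, it typically fails to determine the policy ordering (Skalse and Abate, 2024, Section 5.2). Among cheap rewards the situation is different.

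In this section every backup is the maximum. We call $\tau_1$ *$p$-stochastic*, for $p>0$, if each $N(s,a)$ has a subset whose probability lies in $[p,1-p]$.

**Theorem 9.** *Let every state be $\infty$-branching, let $\tau_1$ be $p$-stochastic, let $\gamma_1\ge1/2$, and let $M\ge21\gamma_1^{-n}/p$ for an integer $n\ge1$. Let $t:\mathcal R_M\to\mathcal R_M$ have cost at most $q$. Suppose that, for every task in $\mathcal R_M$, each entry with $A_1(s,a)=0$ has $A_2(s,a)\ge-\delta$. Then for every $R\in\mathcal R_1$ and every state $s$ there is a $c\ge0$ such that, for all policies $\pi$,*
$$\Big|\big(V_2(s)-J_2(\pi\mid s)\big)-c\big(V_1(s)-J_1(\pi\mid s)\big)\Big|\le C\big(T^2\delta+MT^3q\,m^{-n}\big),$$
*where $C$ depends only on $m$.*

The hypothesis is an approximate form of the feasibility condition of Ng and Russell (2000). The theorem says that its cheap solutions are essentially the true reward and the trivial reward, the latter corresponding to $c=0$. Letting $n$ grow gives an exact statement.

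**Corollary 10.** *Let every state be $\infty$-branching, and fix a $p$-stochastic $\tau$ and a discount $\gamma\in(1/2,1)$. Let $t$ be a transformation of all bounded rewards that has finite cost and satisfies $\|t(R)\|\le K(1+\|R\|)$ for some $K>0$. If $t(R)$ and $R$ always have the same optimal actions, then they always have the same ordering of policies from every state.*

Ng et al. (1999) characterise the fixed additive changes of reward that preserve optimality under all dynamics. Corollary 10 concerns a single transition function, and allows $t$ to be nonlinear, discontinuous and adaptive. It applies to any two behavioural models with these parameters under which the most likely actions are exactly the optimal ones, whatever probabilities they give to other actions.

## 6 Discussion

### 6.1 Impact and Significance

In the setting that we study, a wrong behavioural model can be concealed by a badly wrong reward only at a cost that is exponential in the horizon. Below that cost, a good fit certifies the policy ordering, even if the discount factor, beliefs, regulariser and biases are all unknown. The difficulty of planning is therefore a source of information about preferences.

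Our results also give a precise form to an intuitive distinction. A reward is something that an agent plans for from a distance, whereas a bias affects a choice only when the agent arrives at it. In practice, this suggests pairing flexible behavioural models with reward models that are too limited to plan, and collecting demonstrations on tasks where planning matters.

### 6.2 Limitations and Further Work

We require a fit at all states and across a range of tasks. We give neither a finite-sample bound nor an efficient algorithm for finding this fit, and an average-case analysis would be valuable. The demonstrator must also plan well enough to find the hidden prizes, although their depth only needs to grow logarithmically with $q$. Environments whose paths merge quickly, such as grids, are not covered.

We identify the ordering of policies under the demonstrator's own beliefs and discount. Potential shaping remains unidentified, so the obstacles to transfer found by Skalse and Abate (2024) still apply. Finally, our class does not include risk-sensitive planning or general hyperbolic discounting. We do not know how far the results extend to such agents.

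## Appendix A Proofs

### A.1 Why Cost Should Matter

**Proof of Proposition 5.** The two policies are equal, so $Q_1(s,\cdot)$ and $Q_2(s,\cdot)$ differ by a constant at each state. The backups are also equal, so the two rewards have a common advantage function $A$. Since $a^\circ$ leaves the state unchanged,
$$(1-\gamma_i)V_i=R_i(\cdot,a^\circ)-A(\cdot,a^\circ).$$
Write $\partial h=\sum_u\tau(u\mid s,a)h(u)-h(s)$, and let $G=Q_i(s,a)-Q_i(s,a^\circ)$, which does not depend on $i$. Then $G=R_i(s,a)-R_i(s,a^\circ)+\gamma_i\,\partial V_i$. Multiplying by $\omega_i$ gives $\omega_iG=K_i(s,a)-\partial A(\cdot,a^\circ)$. Subtract the equations for $i=1$ and $i=2$. ∎

### A.2 Supporting Lemmas

Fix $R\in\mathcal R_1$. The quantities $Q_i,V_i,A_i$ refer to this task unless we say otherwise. We write $\nabla_\Delta$ for the change in a quantity when $\Delta$ is added to the task. Constants in $O(\cdot)$ depend only on $m$. For every task in $\mathcal R_M$, we have $\|Q_i\|\le MT$ and $\|A_i\|\le2MT$.

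The *cone* $\mathcal C(s,a)$ is the set of entries $(s_j,a_j)$, with $0\le j<L$, on paths that start with $(s_0,a_0)=(s,a)$. If $s$ is $L$-branching, then its $m$ cones are disjoint. If $s$ is $(L+1)$-branching, then the cones $\mathcal C(u,b)$ with $u\in N(s,a)$ and $b\in\mathcal A$ are pairwise disjoint. They also avoid $(s,a)$ and every $\mathcal C(s,a')$ with $a'\ne a$.

A random reward $\Delta$ with finitely many possible values is *hidden* if $\mathbb P(\Delta(e)\ne0)\le m^{-n}$ for every entry $e$. A sum of hidden rewards supported in disjoint cones is hidden.

**Lemma 11.** *Let $s$ be $L$-branching, where $L\ge n+T$, and let*
$$0\le z\le T_1\big(\tfrac12(M-1)\gamma_1^n-2-\kappa\big).$$
*For each action $a$, there is a hidden reward $P=P_{s,a}(z)$, supported in $\mathcal C(s,a)$, such that $0\le P\le M-1$ and $\nabla_PQ_1(s,a)=z$ always hold. We may take $P_{s,a}(0)=0$.*

*Proof.* For $w\in\mathcal A^n$, let $I_w$ be the indicator of the entries $(s_j,a_j)$, with $n\le j<L$, on paths that start with $(s,a)$ and have $(a_1,\dots,a_n)=w$. By branching, each entry is in the support of at most one $I_w$.

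Consider the task $R+hI_w$. Apply $V_1(s_j)\ge Q_1(s_j,a_j)-\kappa$ repeatedly, along any action sequence that starts with $a$ and then $w$. The $Q_1$-value of $(s,a)$ on this task is then at least
$$hT_1(\gamma_1^n-\gamma_1^L)-(1+\kappa)T_1.$$
We have $\gamma_1^{L-n}\le\gamma^T<1/2$, and $Q_1(s,a)\le T_1$ on the task $R$. At $h=M-1$, the increase is therefore at least $z$. The increase is continuous in $h$ and vanishes at $h=0$. Let $h_w$ be the least $h\ge0$ at which it equals $z$, and put $P=h_wI_w$ with $w$ uniformly random. ∎

We call $P_{s,a}(z)$ a *prize*. Different prizes are always drawn independently. We also need two elementary lemmas, the first of which is classical.

**Lemma 12.** *Let $y:[0,Z]\to\mathbb R$ be bounded, and suppose that $|y(x+x')-y(x)-y(x')|\le\eta$ whenever $x,x'\ge0$ and $x+x'\le Z$. Then $|y(x)-xy(Z)/Z|\le3\eta$ for all $x$.*

*Proof.* Put $g(x)=y(x)-xy(Z)/Z$ and $G=\sup|g|$. For $x\le Z/2$, comparison with $g(2x)$ gives $|g(x)|\le(G+\eta)/2$. For $x>Z/2$, the identity $g(Z)=0$ gives $|g(x)|\le|g(Z-x)|+\eta$. Hence $G\le G/2+3\eta/2$. ∎

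**Lemma 13.** *Let $B$ and $B'$ be backups, where $B$ has slack at most $\kappa$. Let $\zeta>2\kappa$, $\mu\in\mathbb R$ and $d\in\mathbb R^{\mathcal A}$. Suppose that*
$$|B'(d+\mu x)-\mu B(x)|\le\eta\qquad\text{whenever }\mathrm{sp}(x)\le2\zeta.$$
*Then either $|\mu|\zeta\le8\eta$, or else $\mu>0$ and $\|d\|\le9\eta$.*

*Proof.* Assume that $|\mu|\zeta>8\eta$. Choose $a\ne b$ with $d_a-d_b=\mathrm{sp}(d)$. Put $v=\mathbf 1_b-\mathbf 1_a$, $h(r)=B(rv)$ and $F(r)=B'(d+\mu rv)$. Then $h$ is even, $h(0)=0$, and $h(\zeta)\ge\zeta/2$. Also, $F$ is convex and $|F-\mu h|\le\eta$ on $[-\zeta,\zeta]$.

Convexity gives
$$0\le F(\zeta)+F(-\zeta)-2F(0)\le2\mu h(\zeta)+4\eta.$$
The right-hand side would be negative if $\mu<0$, so $\mu>0$. It follows that
$$F(\pm\zeta)-F(0)\ge\mu\zeta/2-2\eta>\mu\zeta/4.$$

Let $r_0=\mathrm{sp}(d)/\mu$. Exchanging the coordinates $a$ and $b$ shows that $F(r)=F(r_0-r)$ for all $r$. Thus $F\le F(0)$ on $[0,r_0]$, which implies $r_0<\zeta$. By convexity on $[-\zeta,0]$,
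$$2\eta\ge F(-\zeta)-F(\zeta)=F(-\zeta)-F(r_0-\zeta)\ge\frac{r_0}{\zeta}\big(F(-\zeta)-F(0)\big)\ge\frac{\mathrm{sp}(d)}4.$$
So $\mathrm{sp}(d)\le8\eta$. Taking $x=0$ gives $|B'(d)|\le\eta$, and $B'(d)$ lies between $\min d$ and $\max d$. Hence $\|d\|\le9\eta$. ∎

### A.3 Misspecification Robustness

Assume the hypotheses of Theorem 6, and put
$$Z=4(\kappa+1)T_1,\qquad\theta=2MT\gamma^L,\qquad\rho=2q\,m^{-n}.$$
Since $(M-1)\gamma_1^n\ge12(\kappa+1)$, Lemma 11 provides prizes of every size in $[0,Z]$. Note that $\Lambda^2\theta$ and $MT^2\rho$ are $O(\epsilon)$.

Two tasks *look alike at $s$* if the procedures of the demonstrator and the explanation at $s$ receive the same answers on both. By a union bound over the entries that are read, a fixed task $R'$ and the task $R'+\Delta$ look alike at $s$ with probability at least $1-\rho$ whenever $\Delta$ is hidden.

If two tasks look alike at $s$, then they give the same readouts and the same transformed reward there. Write $\nabla$ for the difference of a quantity between these tasks. The triangle inequality for $D$ and the distortion bounds give
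$$\mathrm{sp}\big(\nabla Q_i(s,\cdot)\big)\le2\Lambda\delta+\Lambda^2\,\mathrm{sp}\big(\nabla Q_j(s,\cdot)\big)\qquad\text{for }\{i,j\}=\{1,2\}.\tag{2}$$

The map $t$ may read any entry, so it could try to copy a prize from one cone into another. Our first lemma rules this out.

**Lemma 14.** *Let $R'$ be a fixed task, and let $\Delta$ be hidden and vanish on $\mathcal C(s,a)$. Suppose that $R'$ and $R'+\Delta$ lie in $\mathcal R_M$. Then adding $\Delta$ to $R'$ gives*
$$|\nabla_\Delta Q_1(s,a)|\le\theta\qquad\text{and}\qquad\mathbb E|\nabla_\Delta Q_2(s,a)|=O(\epsilon).$$

*Proof.* Let $s_j$ be the state at step $j$ of a path that starts with $(s,a)$. Backward induction using (1) gives
$$\|\nabla_\Delta Q_1(s_j,\cdot)\|\le2MT\gamma^{L-j}\qquad(1\le j\le L).$$
One further step gives the first claim. If $L=\infty$, then all these differences are zero.

Now let $(s_j)$ be the random path from $s$ that always plays $a$ and moves according to $\tau_2$, independently of $\Delta$. Since $V_2(u)=Q_2(u,a)-A_2(u,a)$, on any task $R''$ we have
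$$Q_2(s,a)=\mathbb E\Big[\sum_{0\le j<L}\gamma_2^j\,t(R'')(s_j,a)-\sum_{1\le j\le L}\gamma_2^jA_2(s_j,a)+\gamma_2^LQ_2(s_L,a)\Big],$$
where the last term is absent if $L=\infty$. We compare this identity for $R'$ and $R'+\Delta$.

If the two tasks look alike at $s_j$, then the reward term is unchanged, and (1) and (2) give
$$|\nabla_\Delta A_2(s_j,a)|\le\mathrm{sp}\big(\nabla_\Delta Q_2(s_j,\cdot)\big)\le2\Lambda\delta+4\Lambda^2MT\gamma^{L-j}.$$
Otherwise, which has probability at most $\rho$, these two terms change by at most $6MT$ in total. Summing over $j$ gives
$$\mathbb E|\nabla_\Delta Q_2(s,a)|\le2\Lambda T\delta+4\Lambda^2MTL\gamma^L+6MT^2\rho+\theta=O(\epsilon).\qquad∎$$

A *lift of size $z$ at $(s,a)$* is a hidden reward $\Delta$, with $0\le\Delta\le M-1$, that vanishes on $\mathcal C(s,b)$ for all $b\ne a$ and always satisfies $|\nabla_\Delta Q_1(s,a)-z|\le\theta$. Every prize is a lift.

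**Lemma 15.** *For each $L$-branching state $s$ there is a number $c_s$, with $\frac12\Lambda^{-2}\le|c_s|\le2\Lambda^2$, such that for every action $a$ and every lift $\Delta$ of size $z\in[0,Z]$ at $(s,a)$,*
$$\mathbb E\big|\nabla_\Delta Q_2(s,a)-c_sz\big|=O(\epsilon).$$

*Proof.* Put $y_a(z)=\mathbb E\,\nabla_{P_{s,a}(z)}Q_2(s,a)$. This function is bounded, and $y_a(0)=0$.

*The response depends only on the size.* Let $\Delta$ be a lift of size $z$, and let $P=P_{s,a}(z)$ be independent of it. By Lemma 14, the vectors $Q_1(s,\cdot)$ for $R+\Delta$ and $R+P$ differ by at most $2\theta$ in each coordinate. Both tasks look like $R$ at $s$, except with probability $2\rho$. Hence (2) gives
$$\mathbb E\,\mathrm{sp}\big(\nabla_\Delta Q_2(s,\cdot)-\nabla_PQ_2(s,\cdot)\big)=O(\epsilon).$$
In any coordinate $b\ne a$, both vectors have expected absolute value $O(\epsilon)$, by Lemma 14. Therefore $\mathbb E|\nabla_\Delta Q_2(s,a)-\nabla_PQ_2(s,a)|=O(\epsilon)$. Averaging over $P$ and using Jensen's inequality, we get
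$$\mathbb E\big|\nabla_\Delta Q_2(s,a)-y_a(z)\big|=O(\epsilon).\tag{3}$$

*The response is linear.* For $\mathbf z\in[0,Z]^{\mathcal A}$, let $\Delta_{\mathbf z}=\sum_bP_{s,b}(z_b)$. Condition on the prize at $(s,b)$, and apply Lemma 14 to the sum of the others. This gives
$$|\nabla_{\Delta_{\mathbf z}}Q_1(s,b)-z_b|\le\theta,\qquad\mathbb E\,\nabla_{\Delta_{\mathbf z}}Q_2(s,b)=y_b(z_b)+O(\epsilon).$$
Compare $\mathbf z=x\mathbf 1_a$ with $\mathbf z'=x\mathbf 1_a+x'\mathbf 1$, where $x,x'\ge0$ and $x+x'\le Z$. The difference between the two $Q_1$-vectors has span at most $4\theta$. As above, (2) shows that the difference between the $Q_2$-vectors has expected span $O(\epsilon)$. So, for $b\ne a$,
$$y_a(x+x')-y_a(x)=y_b(x')+O(\epsilon).$$
Setting $x=0$ shows that $y_a=y_b+O(\epsilon)$, and so $y_a$ is additive up to $O(\epsilon)$. By Lemma 12, there is a single $c_s$ with $y_a(z)=c_sz+O(\epsilon)$ for all $a$ and $z$. Together with (3), this proves the displayed claim.

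*The slope is bounded.* For $P=P_{s,a}(Z)$, the span of $\nabla_PQ_1(s,\cdot)$ is within $2\theta$ of $Z$. The expected span of $\nabla_PQ_2(s,\cdot)$ is $|c_s|Z+O(\epsilon)$. We take expectations in both directions of (2), noting that the event on which the tasks do not look alike contributes at most $4MT\rho$. This gives
$$|c_s|Z\le\Lambda^2Z+O(\epsilon),\qquad Z\le\Lambda^2|c_s|Z+O(\Lambda^2\epsilon).$$
The bounds on $|c_s|$ follow, since $Z\ge1$ and $\Lambda^2\epsilon\le1/C$ with $C$ large. ∎

Now let $s$ be $(L+1)$-branching, and fix an action $a$. For $u\in N(s,a)$, put
$$\lambda_u=\gamma_2\tau_2(u\mid s,a),\qquad\mu_u=c_s\gamma_1\tau_1(u\mid s,a),\qquad d_u=\lambda_uA_2(u,\cdot)-\mu_uA_1(u,\cdot).$$

**Lemma 16.** *We have $c_s>0$, and*
$$Z\sum_u|\lambda_uc_u-\mu_u|=O(\epsilon),\qquad\sum_u\|d_u\|=O(\Lambda^2MT\epsilon).$$

*Proof.* Choose $\mathbf z^u\in[0,Z]^{\mathcal A}$ for each successor $u$, and let $\Delta=\sum_{u,b}P_{u,b}(z^u_b)$. Condition on one prize at a time, apply Lemma 14 to the others, and apply Lemma 15 at $u$. This gives
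$$|\nabla_\Delta Q_1(u,b)-z_b^u|\le\theta,\qquad\mathbb E|\nabla_\Delta Q_2(u,b)-c_uz_b^u|=O(\epsilon).$$
Note that $\nabla_\Delta V_i(u)=B_{i,u}(A_i(u,\cdot)+\nabla_\Delta Q_i(u,\cdot))$ and $B_{i,u}(A_i(u,\cdot))=0$. By (1), $\Delta$ is therefore a lift at $(s,a)$ of size
$$z=\gamma_1\sum_u\tau_1(u\mid s,a)\,B_{1,u}\big(A_1(u,\cdot)+\mathbf z^u\big)\in[0,Z].$$
Lemma 15 at $s$ gives $\mathbb E\,\nabla_\Delta Q_2(s,a)=c_sz+O(\epsilon)$.

On the other hand, the transformed reward at $(s,a)$ changes by at most $2M\rho$ in expectation. The Bellman equation of the explanation thus gives
$$\mathbb E\,\nabla_\Delta Q_2(s,a)=\sum_u\lambda_uB_{2,u}\big(A_2(u,\cdot)+c_u\mathbf z^u\big)+O(\epsilon).$$
Define
$$F_u(\mathbf z)=\lambda_uB_{2,u}\big(A_2(u,\cdot)+c_u\mathbf z\big)-\mu_uB_{1,u}\big(A_1(u,\cdot)+\mathbf z\big),\qquad\eta_u=\max_{\mathbf z\in[0,Z]^{\mathcal A}}|F_u(\mathbf z)|.$$
We have shown that $\sum_uF_u(\mathbf z^u)=O(\epsilon)$ for every choice of the $\mathbf z^u$. Also, $F_u(0)=0$. Choose a maximiser of each $|F_u|$, and split the successors by the sign of $F_u$ at that point. Using the maximisers on one group and $0$ on the other, for each group in turn, we obtain
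$$\sum_u\eta_u=O(\epsilon).\tag{4}$$
Taking $\mathbf z=Z\mathbf 1$ gives $Z|\lambda_uc_u-\mu_u|\le\eta_u$, which proves the first estimate.

We next claim that, for each $u$,
$$\text{either }|\mu_u|\le16\eta_u,\quad\text{or }\mu_u>0\text{ and }\|d_u\|\le18\eta_u.\tag{5}$$
If $\lambda_u=0$, then $|\mu_u|\le\eta_u$ and the first case holds. Otherwise, $B'(x)=\lambda_uB_{2,u}(x/\lambda_u)$ is a backup, and the first term of $F_u(\mathbf z)$ equals $B'(\lambda_uA_2(u,\cdot)+\lambda_uc_u\mathbf z)$. Replacing $\lambda_uc_u$ by $\mu_u$ changes this by at most $\eta_u$. So
$$|B'(d_u+\mu_ux)-\mu_uB_{1,u}(x)|\le2\eta_u$$
for all $x\in A_1(u,\cdot)+[0,Z]^{\mathcal A}$. The left-hand side is unchanged when a multiple of $\mathbf 1$ is added to $x$. The bound therefore holds whenever $\mathrm{sp}(x-A_1(u,\cdot))\le Z$. Since $\mathrm{sp}(A_1(u,\cdot))\le2T_1$, it holds whenever $\mathrm{sp}(x)\le2\zeta$, where $\zeta=(2\kappa+1)T_1\ge1$. Lemma 13 now gives (5).

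In the first case of (5), we have $\lambda_u\le2\Lambda^2(|\mu_u|+\eta_u)\le34\Lambda^2\eta_u$, and so $\|d_u\|=O(\Lambda^2MT\eta_u)$. This bound also holds in the second case, so (4) gives the second estimate.

Finally, $\mu_u\ge-16\eta_u$ in both cases. Summing over $u$ gives $c_s\gamma_1\ge-O(\epsilon)$. Since $|c_s|\gamma_1\ge\frac14\Lambda^{-2}$, we conclude that $c_s>0$ when $C$ is large. ∎

**Proof of Theorem 6.** For part 1, fix $\pi$ and let $W_i(s,a)=J_i(\pi\mid s,a)-Q_i(s,a)$. Then $|W_1|\le2T_1\le Z$, $|W_2|\le2MT$, and
$$W_i(s,a)=\gamma_i\sum_{u,b}\tau_i(u\mid s,a)\,\pi(b\mid u)\big(A_i(u,b)+W_i(u,b)\big).$$
At $L$-branching states, put $X(s,a)=W_2(s,a)-c_sW_1(s,a)$, which is $O(\Lambda^2MT)$. At $(L+1)$-branching states, we have
$$X(s,a)=\sum_{u,b}\pi(b\mid u)\Big(d_u(b)+(\lambda_uc_u-\mu_u)W_1(u,b)+\lambda_uX(u,b)\Big).$$
By Lemma 16,
$$|X(s,a)|\le O(\Lambda^2MT\epsilon)+\gamma_2\max_{u\in N(s,a),\,b}|X(u,b)|.$$
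From a $2L$-branching state we can iterate this $L$ times, or indefinitely if $L=\infty$. The remainder is $O(\Lambda^2MT\gamma^L)=O(\epsilon)$, so $|X(s,a)|=O(\Lambda^2MT^2\epsilon)$. This proves part 1, with $c=c_s$ and $c'=Q_2(s,a)-c_sQ_1(s,a)$.

For part 2, every $c_s$ lies in $[\frac12\Lambda^{-2},2\Lambda^2]$. Lemma 16 gives
$$\gamma_1c_s=\gamma_2\sum_u\tau_2(u\mid s,a)c_u+O(\epsilon).$$
Let $c^+=\sup_sc_s$ and $c^-=\inf_sc_s$. Then $\gamma_1c^+\le\gamma_2c^++O(\epsilon)$ and $\gamma_1c^-\ge\gamma_2c^--O(\epsilon)$. Hence $|\gamma_1-\gamma_2|=O(\Lambda^2\epsilon)$.

Substituting this into Lemma 16 shows that, for some $\chi=O(\Lambda^4\epsilon)$ and all entries,
$$\sum_u\big|\tau_2(u\mid s,a)c_u-\tau_1(u\mid s,a)c_s\big|\le\chi.\tag{6}$$
Along a trajectory generated by $\tau_2$, put $c_j=c_{s_j}$. By (6), the mean of $c_{j+1}-c_j$ given $(s_j,a_j)$ is at most $\chi$ in absolute value. Thus
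$$\mathbb E(c_{j+1}-c_j)^2\le\mathbb E[c_{j+1}^2-c_j^2]+4\Lambda^2\chi.$$
By telescoping and the Cauchy–Schwarz inequality, the limiting upper average of $\mathbb E|c_{j+1}-c_j|$ is at most $2\Lambda\sqrt\chi$. Inequality (6) also gives
$$\mathbb E\big\|\tau_1(\cdot\mid s_j,a_j)-\tau_2(\cdot\mid s_j,a_j)\big\|_1\le2\Lambda^2\big(\chi+\mathbb E|c_{j+1}-c_j|\big).$$
The limiting upper average of the right-hand side is $O(\Lambda^6\epsilon+\Lambda^5\sqrt\epsilon)$. This is $O(\Lambda^5\sqrt\epsilon)$, because $\Lambda^2\epsilon\le1$. ∎

**Proof of Corollary 7.** Fix a world $\xi$ with $\|r\circ\xi\|\le1$. For each entry $e$ and each $v\in[-M,M]$, choose a feature $\phi_e(v)$ with $r(\phi_e(v))=v$, taking $\phi_e(r(\xi(e)))=\xi(e)$. Associate with each $R'\in\mathcal R_M$ the world $e\mapsto\phi_e(R'(e))$.

This world has true reward $R'$, and each of its features can be found by one query to $R'$. On these worlds, the demonstrator and the learner's explanation therefore satisfy Definitions 1 and 2. The triangle inequality gives a $\delta$-fit. Now apply Theorem 6 to $R=r\circ\xi$, whose associated world is $\xi$. ∎

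**Proof of Proposition 8.** Let $\ell=\lceil T_1\log(2MT_1/\delta)\rceil$, and let $\tilde Q$ be the optimal $\ell$-step $Q$-function of the task under $\tau_1$ and $\gamma_1$. Computing $\tilde Q(s,\cdot)$ takes at most $2(mk)^\ell$ queries, and $\|\tilde Q-Q_1\|\le MT_1\gamma_1^\ell\le\delta/2$. Fix an action $a_0$, and put
$$x_s=\frac{\tilde Q(s,\cdot)-2\cdot\mathbf 1_{a_0}}{4T_1},\qquad t(R)(s,\cdot)=x_s-(\max x_s)\mathbf 1.$$
Then $\|t(R)\|\le M$. If every backup is the maximum, then $V_2=0$ and $Q_2=t(R)$, whatever $\tau_2$ and $\gamma_2$ are.

The readout $x\mapsto\mathrm{softmax}(4T_1x+2\cdot\mathbf 1_{a_0})$ has distortion $4T_1$. It produces the behaviour $\mathrm{softmax}(\tilde Q(s,\cdot))$, which is within $\delta$ of the demonstrator's. Finally, if $R(s,\cdot)=\mathbf 1_{a_0}$ for all $s$, then $\tilde Q(s,\cdot)$ is $\mathbf 1_{a_0}$ plus a constant, and so $t(R)=-R/(4T_1)$. ∎

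### A.4 Partial Identifiability From Optimal Policies

**Proof of Theorem 9.** Here $L=\infty$ and $\kappa=0$. Put $Z=4T_1$ and $\epsilon=T\delta+MT^2q\,m^{-n}$. Since $(M-1)\gamma_1^n\ge20/p$, Lemma 11 provides prizes of every size in $[0,2Z/p]$. For each state $s$, choose an action $b(s)$ that is optimal for $R$, and put
$$\psi_s(z)=\mathbb E\,\nabla_{P_{s,b(s)}(z)}Q_2(s,b(s)),\qquad c_s=\psi_s(Z)/Z.$$
These quantities are bounded uniformly in $s$, and $\psi_s(0)=0$.

*Step 1: Lemma 14 still holds.* Let $\Delta$ be hidden and vanish on $\mathcal C(s,a)$. Adding it to a fixed task $R'$ leaves $Q_1$ unchanged on this cone. So a fixed optimal policy $\pi$ for $R'$ remains optimal at every state below $(s,a)$. By hypothesis, $Q_2(s,a)$ is within $T\delta$ of $J_2(\pi\mid s,a)$ on both tasks. Each entry of the transformed reward changes with probability at most $q\,m^{-n}$. Hence $\mathbb E|\nabla_\Delta Q_2(s,a)|\le2T\delta+2MTq\,m^{-n}=O(\epsilon)$.

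*Step 2: ties.* Fix $(s,a)$ and put $\nu_a=-A_1(s,a)\in[0,Z/2]$. Define $\lambda_u$ and $\mu_u$ as before. For $\mathbf x\in[0,2Z/p]^{N(s,a)}$, let $\Delta_{\mathbf x}=\sum_uP_{u,b(u)}(x_u)$. This raises each $V_1(u)$ by $x_u$, and so raises $Q_1(s,a)$ by
$$S(\mathbf x)=\gamma_1\sum_u\tau_1(u\mid s,a)x_u.$$
Let $v_u(x)=\mathbb E\,\nabla_{P_{u,b(u)}(x)}V_2(u)$ and $Y(\mathbf x)=\sum_u\lambda_uv_u(x_u)$. Step 1 and the Bellman equation give $\mathbb E\,\nabla_{\Delta_{\mathbf x}}Q_2(s,a)=Y(\mathbf x)+O(\epsilon)$. Both $S$ and $Y$ are additive over vectors with disjoint supports.

We claim that, for $z\in[0,Z]$,
$$S(\mathbf x)=\nu_a+z\quad\Longrightarrow\quad A_2(s,a)+Y(\mathbf x)=\psi_s(z)+O(\epsilon).\tag{7}$$
First let $a\ne b(s)$. On the task $R+\Delta_{\mathbf x}+P_{s,b(s)}(z)$, both $a$ and $b(s)$ are optimal at $s$, so their $Q_2$-values differ by at most $\delta$. Take expectations, and use Step 1 and $|A_2(s,b(s))|\le\delta$. This gives (7).

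If $a=b(s)$, choose $a'\ne a$. Apply the same argument twice, pairing each of $\Delta_{\mathbf x}$ and $P_{s,a}(z)$ with the prize $P_{s,a'}(\nu_{a'}+z)$. Subtracting the two results gives (7).

*Step 3: advantages are proportional.* Split $N(s,a)$ into sets $G$ and $G'$, each with $\tau_1$-probability at least $p$. Since $\gamma_1\ge1/2$, each value of $S$ in $[0,Z]$ is attained by a vector supported on $G$, and by a vector supported on $G'$.

For $a=b(s)$, choose such vectors with $S(\mathbf x)=z$ and $S(\mathbf x')=z'$, where $z+z'\le Z$. Applying (7) to $\mathbf x$, $\mathbf x'$ and $\mathbf x+\mathbf x'$ shows that $\psi_s$ is additive up to $O(\epsilon)$. By Lemma 12, $\psi_s(z)=c_sz+O(\epsilon)$ on $[0,Z]$.

For general $a$, choose $\mathbf x$ on $G$ and $\mathbf x'$ on $G'$ with $S(\mathbf x)=S(\mathbf x')=\nu_a$. By (7), both $Y(\mathbf x)$ and $Y(\mathbf x')$ equal $-A_2(s,a)+O(\epsilon)$, while
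$$A_2(s,a)+Y(\mathbf x)+Y(\mathbf x')=c_s\nu_a+O(\epsilon).$$
Therefore
$$A_2(s,a)=c_sA_1(s,a)+O(\epsilon).\tag{8}$$

*Step 4: the slopes are consistent.* The action $b(u)$ is optimal both before and after its prize is added, so $|v_u(Z)-c_uZ|\le\delta$. Let $F\subseteq G$, and apply (7) to the vector that equals $Z$ on $F$, zero on $G\setminus F$, and $\mathbf x'$ on $G'$. Since $A_2(s,a)+Y(\mathbf x')=O(\epsilon)$, we obtain
$$Z\sum_{u\in F}(\lambda_uc_u-\mu_u)=O(\epsilon).$$
The same holds for $F\subseteq G'$. Splitting $G$ and $G'$ by sign gives $Z\sum_u|\lambda_uc_u-\mu_u|=O(\epsilon)$.

*Step 5: returns.* Let $W_i(s)=J_i(\pi\mid s)-V_i(s)$. Then $|W_1|\le Z$, and
$$W_i(s)=\sum_a\pi(a\mid s)\Big(A_i(s,a)+\gamma_i\sum_u\tau_i(u\mid s,a)W_i(u)\Big).$$
By (8) and Step 4, the bounded function $X(s)=W_2(s)-c_sW_1(s)$ satisfies $\|X\|\le O(\epsilon)+\gamma_2\|X\|$. Hence $\|X\|=O(T\epsilon)$.

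It remains to deal with the sign of $c_s$. The action $b(s)$ is optimal on the task $R+P_{s,b(s)}(Z)$. For $a\ne b(s)$, the hypothesis, Step 1 and (8) therefore give
$$c_sZ\ge A_2(s,a)-O(\epsilon)\ge-c_s\nu_a-O(\epsilon).$$
If $c_s<0$, then this implies $|c_s|Z=O(\epsilon)$. So the conclusion holds with $c=\max(c_s,0)$. ∎

**Proof of Corollary 10.** By rescaling the input and output of $t$, we may assume that the reward $R$ under consideration lies in $\mathcal R_1$, and that $t$ maps $\mathcal R_M$ into itself for every $M\ge1$. Apply Theorem 9 with $\delta=0$ and $M=21\gamma^{-n}/p$. The error is a constant multiple of $(\gamma m)^{-n}$, which tends to $0$. So, for each state $s$, there are $c^{(n)}\ge0$ such that $c^{(n)}W_1(s)\to W_2(s)$ for every policy.

If $W_1(s)=0$ for all policies, then the same holds for $W_2(s)$, and both rewards rank all policies equally. Otherwise, $c^{(n)}$ converges to some $c\ge0$, and $W_2(s)=cW_1(s)$ for all policies.

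Suppose that $c=0$. Then every action is optimal for $t(R)$ at every state that can be reached from $s$ with positive probability. The same then holds for $R$, so $W_1(s)=0$ for all policies, which is a contradiction. Hence $c>0$, and the two orderings coincide. ∎
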